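# A SHORT PROOF OF THE INTERIOR-POINT SENSITIVITY BOUNDS FOR DEGENERATE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yıldırım and Todd compared the perturbations of a linear program that one interior-point step can absorb with symmetrized optimal partition bounds. Their setting is a strictly feasible primal-dual pair with iterates in a wide neighborhood of the central path. For right-hand side perturbations, they proved that the two bounds agree asymptotically if the primal optimal solution is unique, and they bounded the ratio from below otherwise. We derive both theorems, and their counterparts for the cost vector, from one orthogonality relation. The argument also improves the constant in the ratio. The new constant is attained on the central path for an infinite family of problems.

**Key words.** sensitivity analysis, degeneracy, interior-point methods, weighted least squares, linear programming

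**AMS subject classifications.** 90C31, 90C51, 90C05

**1. Introduction.** The data of a linear program (LP) are rarely known exactly, so one wants to know how far they can move before the structure of the solution changes. Under degeneracy, an answer based on an optimal basis depends on the basis chosen. Adler and Monteiro [1] and Jansen, de Jong, Roos and Terlaky [6] removed this ambiguity by asking that the optimal partition be preserved. The resulting range is found by solving two further LPs.

A cheaper estimate is available at an interior-point iterate. Yıldırım and Todd [11] determined the perturbations for which one Newton step restores feasibility, and related them to the optimal basis range for nondegenerate problems. Kim, Park and Park [7] studied a version in which only the primal or the dual iterate moves. Yıldırım [10] later analyzed the bounds for semidefinite programs.

Degenerate LPs are the subject of [12], which has two main results. Both assume strict feasibility and iterates in a wide neighborhood of the central path. If the primal optimal solution is unique, the interior-point bound for the right-hand side converges to the symmetrized optimal partition bound [12, Theorem 4.3]. If it is not, the ratio of the two has an explicit lower bound, provided that the symmetrization uses an optimal solution close to the iterate [12, Theorem 5.2]. The proofs, which are the only ones we know, expand the inverse of the normal matrix. They use a change of basis or QR factorizations, block elimination and the Neumann lemma, and then estimate the resulting terms one at a time.

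Our purpose is to prove both theorems without this expansion. In a suitable inner product, the scaled Newton step is orthogonal to its difference from any other solution of the perturbed equations. The symmetrized LP supplies such a solution, and comparing the two vectors gives each theorem in a few lines. The only results we quote are LP duality and the Goldman–Tucker theorem.

The tools are classical. The least-squares view of interior-point directions goes back to Dikin [2], and Yıldırım and Wright [13] use least-squares and Newton corrections for warm starts. Estimating a direction by comparison with another feasible vector is familiar from the superlinear convergence analysis of Ye, Güler, Tapia and Zhang [9]; see also [8, Chapter 7]. On the central path, the step considered here is the derivative of the central solution with respect to the data, a subject studied by Holder, Sturm and Zhang [5]. An orthogonal projection also appears in [12], where it emerges at the end of the expansion. We start from the projection, and sharpen the constant with the standard fact that $2P-I$ is an isometry when $P$ is an orthogonal projection.

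Section 2 defines the bounds and proves the estimates we need. Section 3 reduces cost perturbations to right-hand side perturbations. Sections 4 and 5 treat the unique solution case and the general case. Section 6 gives an example in which the new constant is attained, and Section 7 concludes.

**2. Preliminaries.** For $A\in\mathbb R^{m\times n}$, consider the pair

$$\min\{c^Tx : Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty : A^Ty+s=c,\ s\ge0\}.\tag{D}$$

The hypotheses of [12] are in force throughout.

ASSUMPTION 2.1. *The rows of $A$ are linearly independent.*

ASSUMPTION 2.2. *Some feasible solution of (P) has $x>0$, and some feasible solution of (D) has $s>0$.*

We write $\|\cdot\|$ for the $L_\infty$-norm, $\mathcal R(\cdot)$ for the range of a matrix, and $e$ for the vector of ones. The diagonal matrices formed from $x$ and $s$ are $X$ and $S$.

The Goldman–Tucker theorem [3] states that if (P) and (D) are feasible, they have an optimal solution $(\bar x,\bar y,\bar s)$ with $\bar x+\bar s>0$. Fix such a solution. The *optimal partition* of the indices is

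$$\mathcal B=\{j:\bar x_j>0\},\qquad \mathcal N=\{j:\bar s_j>0\},$$

and we put $k=|\mathcal B|$. Accordingly, $A=[B\ \ N]$, $x=(x_B,x_N)$, and so on. By complementary slackness, a feasible $x$ is optimal if and only if $x_N=0$, and a feasible $(y,s)$ is optimal if and only if $s_B=0$.

We replace $b$ by $b+t\Delta b$, or $c$ by $c+t\Delta c$, for fixed directions $\Delta b\ne0$ and $\Delta c\notin\mathcal R(A^T)$. For the excluded directions, the bounds defined below are infinite and there is nothing to compare.

**2.1. Symmetrized Bounds.** For optimal solutions $x^*$ and $(y^*,s^*)$, the *symmetrized bounds* of [12] are

$$\lambda_b(x^*)=\max\{\lambda: Bu=\lambda\Delta b,\ -x_B^*\le u\le x_B^*\},\tag{SA1}$$

$$\lambda_c(s^*)=\max\{\lambda: B^Tv=\lambda\Delta c_B,\ N^Tv+w=\lambda\Delta c_N,\ -s_N^*\le w\le s_N^*\}.\tag{SA2}$$

The feasible set of (SA1) is compact and contains the origin, so the maximum is attained and nonnegative. Section 3 shows that (SA2) is a problem of the same form.

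**2.2. Interior-Point Bounds and Central Path Neighborhoods.** Fix $\gamma\in(0,1]$. From now on, $(x,y,s)$ belongs to the *wide neighborhood* $\mathcal N_{-\infty}(\gamma)$. This means that it is feasible, that $x,s>0$, and that

$$x_js_j\ge\gamma\mu\quad(j=1,\dots,n),\qquad\text{where }\mu=x^Ts/n.$$

The case $\gamma=1$ is the central path. Constants in $O(\cdot)$ may depend on the data, the perturbation direction and $\gamma$, but not on $(x,y,s)$.

With $D^2=XS^{-1}$, the *interior-point bounds* of [11, 12] are $\tau_b=1/\|h\|$ and $\tau_c=1/\|\hat h\|$, where

$$h=S^{-1}A^T(AD^2A^T)^{-1}\Delta b,\qquad \hat h=S^{-1}\big(I-A^T(AD^2A^T)^{-1}AD^2\big)\Delta c.$$

Substitution shows that

$$AXh=\Delta b,\qquad Sh\in\mathcal R(A^T),\tag{2.1}$$

$$AX\hat h=0,\qquad S\hat h-\Delta c\in\mathcal R(A^T).\tag{2.2}$$

Conversely, (2.1) determines $h$, since $Sh=A^Tp$ forces $AD^2A^Tp=\Delta b$. We use only (2.1) and (2.2), and not the explicit formulas.

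To interpret $\tau_b$, note that the Newton step for $b+t\Delta b$ that aims to keep the products $x_js_j$ fixed is $\Delta x=tXh$, $\Delta s=-tSh$. It preserves nonnegativity exactly when $|t|\le\tau_b$. The meaning of $\tau_c$ is analogous.

Our first estimate is standard (see Güler and Ye [4]), and we include its proof.

PROPOSITION 2.1. *We have $x_N=O(\mu)$ and $X_B^{-1}=O(1)$.*

*Proof.* Since $A(x-\bar x)=0$ and $s-\bar s\in\mathcal R(A^T)$, we have $(x-\bar x)^T(s-\bar s)=0$. That is, $\bar s^Tx+\bar x^Ts=n\mu$. All terms on the left are nonnegative, so

$$x_j\le \frac{n\mu}{\bar s_j}\quad(j\in\mathcal N),\qquad \frac1{x_j}\le\frac{s_j}{\gamma\mu}\le\frac{n}{\gamma\bar x_j}\quad(j\in\mathcal B).\qquad\square$$

The next proposition is the source of both theorems. Put

$$\theta=k+n\,\frac{1-\gamma}{\gamma}.$$

PROPOSITION 2.2. *Suppose that $Bv=\Delta b$. Let $g=(X_B^{-1}v,\,0)$ and $q=g-h$. Then $AXq=0$, and*

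$$\|q\|^2\le\theta\,\|g\|\,\|q_B\|,\tag{2.3}$$

$$\|2h-g\|\le\sqrt\theta\,\|g\|.\tag{2.4}$$

*Proof.* We have $AXg=Bv=AXh$, so $AXq=0$. Consider the inner product $\langle z,z'\rangle=\sum_jx_js_jz_jz'_j$. Because $Sh\in\mathcal R(A^T)$,

$$\langle h,q\rangle=(Sh)^T(Xq)=0.$$

Since $g=h+q$ and $2h-g=h-q$, it follows that

$$\langle q,q\rangle=\langle g,q\rangle,\qquad\langle 2h-g,\,2h-g\rangle=\langle g,g\rangle.\tag{2.5}$$

Each weight $x_js_j$ is at least $\gamma\mu$. Hence the weights indexed by $\mathcal B$ sum to at most $n\mu-(n-k)\gamma\mu=\theta\gamma\mu$. As $g_N=0$, every $z$ satisfies

$$\langle z,z\rangle\ge\gamma\mu\|z\|^2,\qquad\langle g,z\rangle\le\theta\gamma\mu\,\|g\|\,\|z_B\|.$$

Apply the first inequality to the left-hand sides in (2.5), and the second to the right-hand sides. □

The remaining directions need only a separating vector.

PROPOSITION 2.3. *If $\Delta b\notin\mathcal R(B)$, then $\lambda_b(x^*)=0$ for every optimal $x^*$, and $\tau_b=O(\mu)$.*

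*Proof.* The equation $Bu=\lambda\Delta b$ forces $\lambda=0$. Fix $p$ with $B^Tp=0$ and $p^T\Delta b=1$. By (2.1) and Proposition 2.1,

$$1=p^TAXh=p^TNX_Nh_N\le O(\mu)\|h\|.\qquad\square$$

**3. Equivalence.** As in [12], results for $c$ follow by putting (D) in standard form. Let the rows of $K=[K_B\ \ K_N]$ be a basis of the null space of $A$. The null space of $K$ is then $\mathcal R(A^T)$. Consider

$$\min\{\bar x^Ts: Ks=Kc,\ s\ge0\}.\tag{D$'$}$$

Its feasible points are the feasible slacks of (D), and on them $\bar x^Ts=\bar x^Tc-b^Ty$. The slacks of its dual are the nonnegative vectors in $\bar x+\mathcal R(K^T)$, which are the feasible points of (P). Thus (D′) satisfies both assumptions and has the same wide neighborhood, with $x$ and $s$ exchanged. Its optimal partition is $(\mathcal N,\mathcal B)$.

Perturbing $c$ moves the right-hand side of (D′) in the direction $K\Delta c\neq0$. Conditions (2.2) can be written as

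$$KS\hat h=K\Delta c,\qquad X\hat h\in\mathcal R(K^T),$$

which is (2.1) for (D′). Also, the equations in (SA2) are solvable for $v$ if and only if $\lambda\Delta c-(0,w)\in\mathcal R(A^T)$, that is, $K_Nw=\lambda K\Delta c$. So (SA2) is (SA1) for (D′). Therefore $\tau_c$ and $\lambda_c$ are the right-hand side bounds of (D′), a problem for which $n-k$ takes the place of $k$.

**4. Unique Primal Solution.** Suppose that $x^*=\bar x$ is the only optimal solution of (P). If $Bz=0$, then $(x_B^*+\epsilon z,0)$ is optimal for small $\epsilon$, so $z=0$. Hence $B$ has a left inverse $L$, and

$$Az=0\quad\Longrightarrow\quad z_B=-LNz_N.\tag{4.1}$$

Proposition 2.3 covers the case $\Delta b\notin\mathcal R(B)$, so let $\Delta b=Bv$. The equation in (SA1) then reads $u=\lambda v$, which gives $1/\lambda_b(x^*)=\|(X_B^*)^{-1}v\|$. Take $g$ and $q$ as in Proposition 2.2. We apply (4.1) twice, using Proposition 2.1 each time.

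With $z=x-x^*$, we get $x_B-x_B^*=O(\mu)$. Consequently $g_B=X_B^{-1}v$ is $O(1)$ and equals $(X_B^*)^{-1}v+O(\mu)$.

With $z=Xq$, we get $q_B=-X_B^{-1}LNX_Nq_N$, so $\|q_B\|\le O(\mu)\|q\|$. Inserting this in (2.3) gives $q=O(\mu)$.

Together these yield

$$h=g-q=\big((X_B^*)^{-1}v,\ 0\big)+O(\mu).$$

Taking norms, $1/\tau_b=1/\lambda_b(x^*)+O(\mu)$, where $\lambda_b(x^*)$ is a fixed positive number. This establishes [12, Theorem 4.3], together with the rate obtained in its original proof.

THEOREM 4.1. *Let Assumptions 2.1 and 2.2 hold, and let $\Delta b\ne0$. Suppose that (P) has a unique optimal solution $x^*$, degenerate or not. Then, uniformly over $(x,y,s)\in\mathcal N_{-\infty}(\gamma)$,*

$$\tau_b=\lambda_b(x^*)+O(\mu)\qquad\text{as }\mu\to0.\qquad\square$$

Applying the theorem to (D′) gives [12, Corollary 4.4].

COROLLARY 4.2. *Let Assumptions 2.1 and 2.2 hold, and let $\Delta c\notin\mathcal R(A^T)$. Suppose that (D) has a unique optimal solution $(y^*,s^*)$. Then $\tau_c=\lambda_c(s^*)+O(\mu)$ as $\mu\to0$, uniformly over $\mathcal N_{-\infty}(\gamma)$.* □

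**5. General Case.** We now assume only that $k\ge1$, which holds whenever (P) has more than one optimal solution. Let $x^*$ be any optimal solution, possibly depending on the iterate, and put

$$\rho=\max_{j\in\mathcal B}\,x_j^*/x_j.$$

Let $(u,\lambda)$ solve (SA1), and suppose that $\lambda>0$. In Proposition 2.2 take $v=u/\lambda$. Since $|u_j|\le x_j^*$, we have $\|g\|\le\rho/\lambda$. By (2.4),

$$2\|h\|\le\|g\|+\|2h-g\|\le(1+\sqrt\theta)\,\rho/\lambda.$$

This is inequality (5.1) below, which is trivial when $\lambda=0$. If moreover $x-x^*=O(\mu)$, then $\rho\le1+\|X_B^{-1}(x_B^*-x_B)\|=1+O(\mu)$ by Proposition 2.1. We have obtained the following result.

THEOREM 5.1. *Let Assumptions 2.1 and 2.2 hold, and let $\Delta b\ne0$ and $k\ge1$. For every $(x,y,s)\in\mathcal N_{-\infty}(\gamma)$ and every optimal solution $x^*$ of (P),*

$$\lambda_b(x^*)\le\frac{1+\sqrt\theta}{2}\,\rho\,\tau_b,\qquad\theta=k+n\,\frac{1-\gamma}{\gamma}.\tag{5.1}$$

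*In particular, if $x^*$ is chosen so that $x-x^*=O(\mu)$, then*

$$\tau_b\ge\frac{2}{1+\sqrt\theta+O(\mu)}\,\lambda_b(x^*).\qquad\square\tag{5.2}$$

Theorem 5.2 of [12] symmetrizes at a strictly complementary solution within $O(\mu)$ of the iterate, so (5.2) applies to it. The ratio asserted there is

$$\frac{\sqrt\gamma}{\sqrt{(n-(n-1)\gamma)k}+O(\mu)}=\frac1{\sqrt{\theta'}+O(\mu)},\qquad\theta'=k+kn\,\frac{1-\gamma}{\gamma}.$$

Since $1\le\theta\le\theta'$, we have $(1+\sqrt\theta)/2\le\sqrt{\theta'}$, with strict inequality for $k\ge2$. Thus Theorem 5.1 contains that result. When $\Delta b\notin\mathcal R(B)$, Proposition 2.3 shows in addition that $\tau_b$ tends to the symmetrized bound $0$.

For small $\mu$, a suitable $x^*$ can be written down. Set $x_N^*=0$ and $x_B^*=x_B+B^+Nx_N$, where $B^+$ is the pseudoinverse. Because $Nx_N=B(\bar x_B-x_B)\in\mathcal R(B)$, we have $Ax^*=b$. Proposition 2.1 gives $x-x^*=O(\mu)$, and $x_B^*>0$ once $\mu$ is small.

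By Section 3, we also obtain a strengthening of [12, Corollary 5.3]. The hypothesis $k<n$ holds whenever (D) has more than one optimal solution, since $k=n$ forces $s^*=0$ and thereby determines $y^*$.

COROLLARY 5.2. *Let Assumptions 2.1 and 2.2 hold, and let $\Delta c\notin\mathcal R(A^T)$ and $k<n$. If $(x,y,s)\in\mathcal N_{-\infty}(\gamma)$ and $(y^*,s^*)$ is an optimal solution of (D) with $s-s^*=O(\mu)$, then*

$$\tau_c\ge\frac{2}{1+\sqrt{\,n-k+n(1-\gamma)/\gamma\,}+O(\mu)}\,\lambda_c(s^*).\qquad\square$$

**6. An Example.** On the central path, the limiting ratio in (5.2) is $2/(1+\sqrt k)$, compared with $1/\sqrt k$ in [12]. We show that it is attained when $k=r^2$ for an integer $r\ge2$ and $n>k$.

Choose $\sigma\in\{-1,1\}^k$ with $\sigma_1=1$ and exactly $(r^2-r)/2$ negative entries, so that $e^T\sigma=r$. Let $a=(\sigma+re_1)/2$, where $e_1$ is the first unit vector. Then $a$ has the same signs as $\sigma$, and

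$$\|a\|=\frac{1+r}2,\qquad e^Ta=e^T\sigma,\qquad a^Ta=a^T\sigma=\sum_j|a_j|=\frac{r^2+r}2.\tag{6.1}$$

Define

$$B=\begin{bmatrix}e^T\\a^T\end{bmatrix},\qquad A=[B\ \ 0],\qquad b=Be,\qquad c=(0,e),\qquad\Delta b=B\sigma.$$

The two rows are independent because $a$ has entries of both signs. The optimal solutions of (P) are the feasible points with $x_N=0$. One of them is $x^*=(e,0)$, so $\mathcal B=\{1,\dots,k\}$, and there are others because $k>2$. For every $\mu>0$, the point

$$x=(e,\mu e),\qquad y=(-\mu,0),\qquad s=(\mu e,e)$$

lies on the central path, with $\|x-x^*\|=\mu$ and $\rho=1$.

By (6.1), $Ba=\Delta b$. Hence $h=(a,0)$ satisfies (2.1), and $\tau_b=2/(1+r)$. In (SA1), the pair $(u,\lambda)=(\sigma,1)$ is feasible. Every feasible pair satisfies

$$\lambda\,a^T\sigma=a^Tu\le\sum_j|a_j|=a^T\sigma,$$

so $\lambda_b(x^*)=1$. Thus (5.1) holds with equality for every $\mu>0$.

**7. Conclusion.** Both main theorems of [12] follow from the relation $\langle h,g-h\rangle=0$, combined with the standard size estimates for iterates in a wide neighborhood. Applied to $g-h$, the relation gives asymptotic equality when the primal optimal solution is unique. Applied to $2h-g$, it gives the general ratio, through an inequality that holds for every duality gap and every optimal solution. The resulting constant is best possible on the central path when $k<n$ is a perfect square greater than one. We have not determined the best constant for other values of $k$ or for $\gamma<1$.
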